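# Sharp Limits of Linear Residual Tests for Mode Elimination under Bounded Noise and Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-model set-valued observers discard an attack mode when its residual exceeds a threshold. We ask what is certified about a mode that is never discarded. The *slack* of a test is the factor by which the noise bounds must be enlarged before a surviving mode can explain the data, after a transient. We consider linear systems with $n$ states and a constant hidden mode, under the usual strong detectability and rank conditions. The tests use linear time-invariant residuals of the standard dimension and bounded, data-independent thresholds. With one residual per mode, the minimax slack is exactly $(2n+1)^2$. A weighted observer of order $n$ with a scaled Kalman gain comes arbitrarily close to this value, and no higher-order filter improves it. With $J$ residuals per mode and any fixed degree bound of at least $n+76\sqrt n$, the minimax slack is $n^2/\min\{J,n\}$ up to an absolute constant. The $\mathcal H_\infty$-optimal gain can have arbitrarily large slack even when $n=1$.

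## I. Introduction

The operator of a cyber-physical system under attack rarely knows which sensors and actuators are compromised. A standard response is to run one observer for each hypothesis, or *mode*, and to discard the modes whose residuals are too large. Khajenejad and Yong [1] developed this architecture for bounded-norm noise and for attacks on both sensors and actuators. Their estimator reports the union of the estimates of all remaining modes, which they call compatible.

Their thresholds ensure that a discarded mode cannot explain the data. The reported estimate, however, is built from the modes that are kept, and one of these might explain the data only with enormous noise. We determine how large this gap can be and how far design can reduce it.

*Literature review.* The estimator in [1] uses the $\mathcal H_\infty$ observers of [2] and was extended to nonlinear systems in [3]. Both [1] and [3] give tractable thresholds and study sufficient conditions for elimination. Related works treat residual detectors for sensor attacks [4], threshold computation under peak-bounded noise [5], and peak estimation errors under attack [6]. Exact set-valued observers [7] and model invalidation [8] decide compatibility itself, using sets or optimization problems that grow with the horizon. To our knowledge, the worst-case gap between residual tests and exact tests has not been determined.

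The closest earlier results are two classical ones, and our single-residual upper bound builds on both. For energy-bounded noise, Ding et al. [9] showed that a residual with a co-inner (whitened) noise response is optimal. Boyd and Doyle [10] showed that the peak gain of a stable scalar system of order $n$ is at most $2n+1$ times its $\mathcal H_\infty$ norm, and that all-pass systems with widely separated time scales approach this bound. We use such time scales in our lower bounds, which must hold against every residual generator at once. Our gain is a stationary minimum-variance gain of the kind studied in [11].

*Contributions.* For the systems and tests specified in Section II, we prove the following.

1. With one residual, the minimax slack is $(2n+1)^2$. The upper bound does not depend on the system matrices, the noise bounds or the number of attacked channels. The lower bound holds for filters of every order.
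2. With $J$ residuals of bounded degree, the minimax slack is of order $n^2/\min\{J,n\}$, provided that the degree bound is at least $n+76\sqrt n$. Additional residuals therefore reduce the gap from quadratic to linear in $n$, and no further.
3. In the single-residual design, the estimate of each surviving mode is itself a state that explains the data at the enlarged noise level.

*Notation.* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A filter is a series $Z(\zeta)=\sum_kZ_k\zeta^k$ in the delay variable $\zeta$, acting by convolution $*$. Its adjoint $Z^\sim$ has coefficients $Z_{-k}^*$. We write
$$\|Z\|_1=\sum_k\|Z_k\|,\qquad \|Z\|_\infty=\max_{|\zeta|=1}\|Z(\zeta)\|,\qquad V(Z)=\int_0^{2\pi}\|Z'(e^{\mathrm i\omega})\|\,d\omega .$$
A filter is *stable of degree at most $\Delta$* if $Z=Q/\chi$, where the matrix polynomial $Q$ and the scalar polynomial $\chi$ have degree at most $\Delta$, and $\chi$ has no zero in $|\zeta|\le1$.

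## II. Problem Statement

We study the hidden mode system of [1],
$$x_{k+1}=Ax_k+G^qd_k+w_k,\qquad y_k=Cx_k+H^qd_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$ and an arbitrary attack signal $d_k\in\mathbb R^p$. The constant mode $q$ specifies the attacked channels. The bounds $\|w_k\|\le\eta_w$, $\|v_k\|\le\eta_v$ and $\|x_0\|\le\delta_0$ are known and positive. Known inputs and the center of the initial set have been removed by subtracting their response. We fix the mode under test and usually omit $q$.

Take a singular value decomposition $H=T_1^\top\Sigma V_1^\top$, with $\Sigma$ invertible and with $[T_1^\top\ T_2^\top]$ and $[V_1\ V_2]$ orthogonal. Put $C_i=T_iC$, $G_i=GV_i$ and $d_{i,k}=V_i^\top d_k$. We use the design assumptions of [1].

**Assumption 1.** We have $p<l$, the matrix $C_2G_2$ has full column rank, and the mode is strongly detectable:
$$\operatorname{rank}\begin{bmatrix}\lambda I-A&-G\\C&H\end{bmatrix}=n+p\qquad\text{for all }|\lambda|\ge1 .$$

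**Definition 1** (Noise level). A *$\gamma$-explanation* of a record $y=(y_k)_{k\ge0}$ on a time interval is a solution of (1) on that interval with output $y$, $\|w_k\|\le\gamma\eta_w$ and $\|v_k\|\le\gamma\eta_v$. The *noise level* $\nu(y)\in[0,\infty]$ is the infimum of all $\gamma$ for which $y$ has a $\gamma$-explanation on some interval $[k_0,\infty)$. The record is *admissible* if it has a $1$-explanation on $[0,\infty)$ with $\|x_0\|\le\delta_0$.

**Definition 2** (Test and slack). A *test with $J$ residuals* consists of real stable filters $R_1,\dots,R_J$, each with $l-p$ outputs and started at rest, and bounded threshold sequences $(\delta_{i,k})_{k\ge0}$ that do not depend on the data. A record *passes* if
$$\|(R_i*y)_k\|\le\delta_{i,k}\qquad\text{for all }i,k .$$
Every admissible record is required to pass. The *slack* of the test is
$$\Gamma=\sup\{\nu(y):y\text{ passes}\}.$$

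The residual in [1] lies in a fixed subspace of dimension $l-p$. Apart from the treatment of the first sample, it is therefore a test with $J=1$, whether the exact threshold or an over-approximation is used. A procedure that accepted only admissible records would have slack at most $1$.

**Problem 1.** For system (1) under Assumption 1:

1. Design a test whose slack is bounded in terms of $n$ alone.
2. Find the best such bound for one residual.
3. Determine how much additional residuals can help.

## III. Proposed Observer Design

### A. Mode-Matched Observer

Let $M_1=\Sigma^{-1}$ and $M_2=(C_2G_2)^\dagger$. Choose $E$ with $l-p$ orthonormal rows such that $E^\top E=I-C_2G_2M_2$. Then $EC_2G_2=0$ and $M_2E^\top=0$. With $\hat A=A-G_1M_1C_1$ and $\hat x_{0|-1}=0$, the observer is
$$\begin{aligned}
\iota_k&=T_2y_k-C_2\hat x_{k|k-1},\qquad r_k=E\iota_k,\\
\hat x_{k|k}&=\hat x_{k|k-1}+G_2M_2\iota_k+Lr_k,\\
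\hat x_{k+1|k}&=\hat A\hat x_{k|k}+G_1M_1T_1y_k .
\end{aligned}\tag{2}$$
This is the three-step observer of [1], [2], with gain $\tilde L=LE$ and residual $E^\top r_k$. Define
$$\Phi=I-G_2M_2C_2,\quad \bar A=\hat A\Phi,\quad \bar B=-\hat AG_2M_2T_2-G_1M_1T_1,\quad \bar C=EC_2,\quad \bar D=ET_2 .$$
Note that $\bar D\bar D^\top=I$ and $\bar B\bar D^\top=0$. The next lemma shows that explaining the record is the same as explaining its residual.

**Lemma 1.** Let $r$ be computed from $y$ by (2), and consider
$$e_{k+1}=\bar Ae_k+w_k+\bar Bv_k-\hat ALr_k,\qquad r_k=\bar Ce_k+\bar Dv_k. \tag{3}$$
Every solution of (1) on $[0,\infty)$ with output $y$ gives a solution of (3) with the same noise and $e_0=x_0$. Conversely, every solution of (3) on an interval gives a solution of (1) there, with output $y$ and the same noise. In both cases,
$$x_k-\hat x_{k|k}=\Phi e_k-G_2M_2T_2v_k-Lr_k. \tag{4}$$

*Proof.* System (1) is equivalent to $d_{1,k}=M_1(T_1y_k-C_1x_k-T_1v_k)$ together with
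$$x_{k+1}=\hat Ax_k+G_1M_1T_1(y_k-v_k)+G_2d_{2,k}+w_k,\qquad T_2y_k=C_2x_k+T_2v_k. \tag{5}$$
Given a solution, put $e_k=x_k-\hat x_{k|k-1}-G_2d_{2,k-1}$, with $d_{2,-1}=0$. Then $\iota_k=C_2e_k+T_2v_k+C_2G_2d_{2,k-1}$, which gives (4) and the second equation in (3). Subtracting the last line of (2) from (5) gives
$$e_{k+1}=\hat A(x_k-\hat x_{k|k})+w_k-G_1M_1T_1v_k. \tag{6}$$
By (4), this is the first equation in (3).

Conversely, given (3), define
$$d_{2,k-1}=M_2(\iota_k-C_2e_k-T_2v_k),\qquad x_k=\hat x_{k|k-1}+e_k+G_2d_{2,k-1}.$$
Then $T_2y_k-C_2x_k-T_2v_k=E^\top(r_k-\bar Ce_k-\bar Dv_k)=0$. Substitution gives (4), hence (6), and hence the state equation in (5). ∎

The pair $(\bar A,\bar C)$ is detectable. Indeed, suppose that $\bar Ae=\lambda e$ and $\bar Ce=0$, with $e\neq0$ and $|\lambda|\ge1$. Then $x=\Phi e$ is nonzero and $C_2x=0$. The input with $d_1=-M_1C_1x$ and $d_2=-\lambda M_2C_2e$ satisfies $Ax+Gd=\lambda x$ and $Cx+Hd=0$, contrary to Assumption 1.

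Fix $\theta\in(0,1)$, and put $\alpha=\eta_w^2/\theta$ and $\beta=\eta_v^2/(1-\theta)$. Since the pair is detectable and $\alpha,\beta>0$, the Riccati equation
$$P=\bar AP\bar A^\top+\alpha I+\beta\bar B\bar B^\top-\bar AP\bar C^\top S^{-1}\bar CP\bar A^\top,\qquad S=\bar CP\bar C^\top+\beta I,$$
has a stabilizing solution $P\succ0$, which is continuous in $\theta$ [12]. We choose the gain and the weighted residual
$$L=\Phi P\bar C^\top S^{-1},\qquad s_k=S^{-1/2}r_k. \tag{7}$$
The matrix $F=\bar A-\hat AL\bar C$ is then Schur stable, and the filter $y\mapsto s$ is stable of degree at most $n$.

In terms of $\xi_k=(w_k/\sqrt\alpha,\ v_k/\sqrt\beta)$, equations (3) become
$$e_{k+1}=Fe_k+\mathcal B\xi_k,\qquad s_k=\mathcal Ce_k+\mathcal D\xi_k, \tag{8}$$
where
$$\mathcal B=[\sqrt\alpha I\ \ \sqrt\beta(\bar B-\hat AL\bar D)],\qquad \mathcal C=S^{-1/2}\bar C,\qquad \mathcal D=[0\ \ \sqrt\beta S^{-1/2}\bar D].$$
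The Riccati equation gives
$$FPF^\top+\mathcal B\mathcal B^\top=P,\qquad FP\mathcal C^\top+\mathcal B\mathcal D^\top=0,\qquad \mathcal CP\mathcal C^\top+\mathcal D\mathcal D^\top=I. \tag{9}$$
Thus $N(\zeta)=\mathcal D+\zeta\mathcal C(I-\zeta F)^{-1}\mathcal B$ satisfies $NN^*=I$ on the unit circle. Write $N=[N^w\ N^v]$, $\sigma_w=\|N^w\|_1$ and $\sigma_v=\|N^v\|_1$. We need a two-block version of the bound in [10].

**Lemma 2.** $\sigma_w^2+\sigma_v^2\le(2n+1)^2$.

*Proof.* By (9), the matrix
$$\begin{bmatrix}F_0&B_0\\C_0&\mathcal D\end{bmatrix}=\begin{bmatrix}P^{-1/2}FP^{1/2}&P^{-1/2}\mathcal B\\ \mathcal CP^{1/2}&\mathcal D\end{bmatrix}$$
has orthonormal rows. Hence $F_0F_0^\top+B_0B_0^\top=I$ and $F_0^\top F_0+C_0^\top C_0\preceq I$. Put $o_i=\|C_0F_0^i\|_F$ and $c_i=\|F_0^iB_0\|_F$. Telescoping gives $\sum_ic_i^2\le n$ and $\sum_io_i^2\le n$.

Since $\|N_{i+j+1}\|_F\le o_ic_j$ and $N^w_0=0$, the triangle inequality in $\mathbb R^2$ and Cauchy–Schwarz give
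$$\sqrt{\sigma_w^2+\sigma_v^2}\le\|\mathcal D\|+\sum_{k\ge1}\|N_k\|_F\le1+\sum_{i\ge0}o_i(c_i+c_{i+1})\le2n+1 .\qquad∎$$

### B. Mode Elimination with One Residual

Define
$$\bar\delta=\sqrt\theta\,\sigma_w+\sqrt{1-\theta}\,\sigma_v,\qquad \kappa=\max\Big\{\frac{\sigma_w}{\sqrt\theta},\frac{\sigma_v}{\sqrt{1-\theta}}\Big\}.$$
We eliminate the mode as soon as
$$\|s_k\|>\delta_k:=\bar\delta+\delta_0\|\mathcal CF^k\|. \tag{10}$$

**Theorem 1** (Certificate for a surviving mode). Under Assumption 1:

(i) No admissible record is eliminated by (10).

(ii) On any interval $[k_0,k_1]$, every record has a $\gamma$-explanation with $\gamma=\kappa\max_{k_0\le k\le k_1}\|s_k\|$ and $x_{k_1}=\hat x_{k_1|k_1}$.

(iii) The slack satisfies $\Gamma\le\kappa\bar\delta$, and $\bar\delta\le2n+1$. Moreover, $\kappa\le\sqrt2(2n+1)$ for $\theta=1/2$, and $\inf_\theta\kappa\le2n+1$. In particular, $\inf_\theta\Gamma\le(2n+1)^2$.

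*Proof.* For an admissible record, Lemma 1 gives $s_k=\mathcal CF^kx_0+(N*\xi)_k$. The two blocks of $\xi_k$ have norms at most $\sqrt\theta$ and $\sqrt{1-\theta}$. This proves (i).

For (ii), set $\lambda_{k_1+1}=0$ and define, backward in time,
$$\lambda_k=F^\top\lambda_{k+1}+\mathcal C^\top s_k,\qquad e_k=P\lambda_k,\qquad \xi_k=\mathcal B^\top\lambda_{k+1}+\mathcal D^\top s_k .$$
By (9), these sequences solve (8), so Lemma 1 turns them into an explanation. Since
$$\xi_k=\sum_{0\le i\le k_1-k}N_i^\top s_{k+i}, \tag{11}$$
the noise has the stated bound. At the final time, $\Phi e_{k_1}=Lr_{k_1}$ and $T_2v_{k_1}=\beta E^\top S^{-1}r_{k_1}$. Hence (4) gives $x_{k_1}=\hat x_{k_1|k_1}$.

If $s$ is bounded, the same construction works for $k_1=\infty$, with $\lambda_k=\sum_{i\ge0}(F^\top)^i\mathcal C^\top s_{k+i}$. Letting $k_0\to\infty$ yields $\Gamma\le\kappa\bar\delta$. The bounds on $\bar\delta$, and on $\kappa$ for $\theta=1/2$, follow from Lemma 2.

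Finally, $\varphi(\theta)=\sigma_w^2/(2n+1)^2\in[0,1]$ is continuous, and Lemma 2 gives
$$\kappa^2\le(2n+1)^2\max\Big\{\frac{\varphi}{\theta},\frac{1-\varphi}{1-\theta}\Big\}.$$
The maximum equals $1$ at a fixed point of $\varphi$. If $\varphi<\theta$ throughout, it is at most $1/(1-\theta)$, and we let $\theta\to0$. If $\varphi>\theta$ throughout, it is at most $1/\theta$, and we let $\theta\to1$. ∎

Theorem 1 has two consequences for the bank of observers. For a window $[k_0,k_1]$, let $\Omega\in[0,\infty]$ be the supremum of the distance between the states at time $k_1$ of two $1$-explanations of a common record, in any two modes. Every estimator that uses only the data in this window has worst-case error at least $\Omega/2$ over these explanations.

**Corollary 1.** Suppose that mode $q$ satisfies Assumption 1, and that $y$ is generated within the noise bounds by some true mode.

(a) If $q$ survives through time $k_1$, then
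$$\|x_{k_1}-\hat x^q_{k_1|k_1}\|\le\max\Big\{1,\ \kappa^q\max_{k_0\le k\le k_1}\delta^q_k\Big\}\,\Omega .$$

(b) Let $y^a$ be the response of the true system to the attack alone. If $\nu^q(y^a)>1+\kappa^q\bar\delta^q$, then $q$ is eliminated in finite time for every noise realization.

*Proof.* For (a), divide the true trajectory and the explanation in Theorem 1(ii) by the displayed maximum. Both become $1$-explanations of the same record. For (b), $\nu^q$ is symmetric and subadditive, and $\nu^q(y-y^a)\le1$. Hence $\nu^q(y)>\Gamma^q$. ∎

### C. Mode Elimination with Several Residuals

The quadratic slack is the product of two gains, from noise to residual and back, each of order $n$. We will divide $s$ into about $J$ frequency bands in which both gains are of order $1+n/J$. The zeros of the plant may cluster on many scales, so the bands must be adapted to $N$. We measure progress by the variation $V$.

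**Lemma 3.** Let $Z$ be a stable, possibly complex, filter with $\|Z\|_\infty\le1$.

(a) If $Z$ has degree at most $\Delta$, then $V(Z)\le2\pi\Delta$.

(b) Convolution by $Z$ or by $Z^\sim$ increases the peak Euclidean norm of a signal by a factor of at most $1+V(Z)/2$.

*Proof.* The rational Bernstein inequality [13] states that a scalar stable filter $f=Q/\chi$ of degree at most $\Delta$ satisfies $|f'|\le|b_\chi'|\,\|f\|_\infty$ on the circle. Here $b_\chi(\zeta)=\zeta^\Delta\overline{\chi(1/\bar\zeta)}/\chi(\zeta)$ is a Blaschke product, so $V(b_\chi)=2\pi\Delta$. Applying this to $u_1^*Zu_2$ for all unit vectors $u_1,u_2$ proves (a).

Hardy's inequality [14] states that $\sum_k\|g_k\|/(k+1)\le\frac12\int_0^{2\pi}\|g(e^{\mathrm i\omega})\|\,d\omega$ for $g\in H^1$. It holds for vector-valued $g$ by the usual proof: factor out a scalar outer function of modulus $\|g\|^{1/2}$ and apply Hilbert's inequality. Taking $g=Z'u$ gives $\sum_k\|Z_ku\|\le1+V(Z)/2$ for every unit vector $u$. The same holds for $Z^\top$, and (b) follows by duality. ∎

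**Lemma 4** (Balanced splitting). Let $Z$ be stable with $\|Z\|_\infty\le1$ and $V(Z)\le m$, where $m\ge1$. There are complex scalar stable filters $h_0,h_1$ of degree at most $2\sqrt m$, and numbers $p_0,p_1\in[\frac13,\frac23]$ with $p_0+p_1=1$, such that
$$|h_0|^2+|h_1|^2=1\ \text{ on the circle},\qquad V(h_iZ)\le p_im+16\sqrt m .$$

*Proof.* Add a constant to the density $\|Z'\|$ to obtain a measure $\mu$ on the circle with total mass $m$. Take a shortest arc of mass $m/3$, with center $\omega_0$ and half-length $a\le\pi/3$. No arc of the same length has greater mass. Hence the concentric arc of twice the length has mass at most $2m/3$.

Put $X=|\tan((\omega-\omega_0)/2)|$ and $t_0=\tan(a/2)$. Since $\tan a\ge2t_0$,
$$m/3\le\mu\{X\le t\}\le2m/3\qquad\text{for all }t\in[t_0,2t_0].$$
Let $\ell=\lceil\sqrt m\rceil$. Take the digital Butterworth low-pass and high-pass filters of order $\ell$, rotated to the center $\omega_0$, so that
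$$|h_0|^2=\frac1{1+(X/t)^{2\ell}},\qquad |h_1|^2=1-|h_0|^2 .$$
With $u_t=e^{-\ell|\ln(X/t)|}$, we have $|h_0|\le\mathbf 1_{X\le t}+u_t$ and $|h_1|\le\mathbf 1_{X>t}+u_t$.

At every frequency, the average of $u_t$ over $\ln t\in[\ln t_0,\ln 2t_0]$ is at most $2/(\ell\ln2)<3/\ell$. Some $t$ therefore has $\int u_t\,d\mu\le3m/\ell$. For this $t$, put $p_0=\mu\{X\le t\}/m$. The product rule and Lemma 3(a) give
$$V(h_iZ)\le\int|h_i|\,d\mu+2\pi\ell\le p_im+\frac{3m}{\ell}+2\pi\ell\le p_im+16\sqrt m .\qquad∎$$

**Theorem 2** (Bank of residuals). There is an absolute constant $c$ such that, under Assumption 1 and for every $J\ge1$, some test with at most $J$ residuals, each of degree at most $n+76\sqrt n$, has
$$\Gamma\le c\,\frac{n^2}{\min\{J,n\}} .$$

*Proof.* Take $\theta=1/2$ and $m_*=\max\{120000,\ 36\pi n/J\}$. It suffices to obtain $\Gamma\le24\pi nm_*$. If $2\pi n\le m_*$, Theorem 1 does so. Assume from now on that $2\pi n>m_*$.

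*Construction.* We build a binary tree whose nodes carry a scalar filter $\phi$ and a label $m\ge V(\phi N)$. The root has $\phi=1$ and $m=2\pi n$, as Lemma 3(a) allows. If a node has $m>m_*$, apply Lemma 4 to $\phi N$. Its children receive the filters $\phi h_i$ and the labels $m_i=p_im+16\sqrt m$, which lie in $[m/3,3m/4]$. The process stops with leaf filters $\phi_1,\dots,\phi_\Lambda$ satisfying
$$\sum_i|\phi_i|^2=1\ \text{ on the circle},\qquad V(\phi_iN)\le m_* .$$
Summing the degrees along a branch gives $\deg\phi_i\le2\sqrt{2\pi n}/(1-\sqrt{3/4})\le38\sqrt n$.

*Number of bands.* We count leaves as in recursive separator arguments [15]. Put $\Psi(m)=m-100\sqrt m$. Since $\sqrt{p_0}+\sqrt{p_1}\ge1.39$, each split satisfies
$$\Psi(m_0)+\Psi(m_1)\le m+32\sqrt m-139\sqrt m\le\Psi(m).$$
Every leaf has $m\ge m_*/3\ge40000$, and so $\Psi(m)\ge m_*/6$. Thus $\Lambda\le12\pi n/m_*\le J/3$.

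*The test.* Keep (10). Also test the real and imaginary parts of each $\phi_i*s$ against the threshold
$$1+\frac{m_*}2+\delta_0\Big\|\sum_{t\le k}\phi_{i,t}\,\mathcal CF^{k-t}\Big\| ,$$
whose last term tends to zero. This uses $2\Lambda+1\le J$ real residuals of degree at most $n+76\sqrt n$. Admissible records have $\|\xi_k\|\le1$, so they pass by Lemma 3(b).

*The slack.* If a record passes, then $s$ is bounded. The explanation (11) with $k_1=\infty$ can be written as
$$\xi=N^\sim*s=\sum_i(\phi_iN)^\sim*(\phi_i*s).$$
The filters $(\phi_iN)^\sim$ are anticausal, so Lemma 3(b) gives $\limsup_k\|\xi_k\|\le\sqrt2\,\Lambda(1+m_*/2)^2$. Since $\theta=1/2$, we conclude that $\Gamma\le2\Lambda(1+m_*/2)^2\le24\pi nm_*$. ∎

**Remark 1.** The constant in this proof is large and has not been optimized. Theorem 2 determines the order of growth. For moderate $n$, Theorem 1 is the practical design.

## IV. Limits of Mode Elimination

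We now show that neither design can be improved in the worst case, apart from the constant in Theorem 2. For $\tau>1$, let $\mathcal P_\tau$ be the plant
$$A=\operatorname{diag}(a_1^{-1},\dots,a_n^{-1}),\qquad a_j=e^{-\tau^{-2j}},\qquad C=\begin{bmatrix}1&\cdots&1\\1&\cdots&1\end{bmatrix},\qquad G^q=0 .$$
In mode $q\in\{1,2\}$, sensor $q$ is attacked. Set $\eta_v=1$, and choose $\eta_w$ so that $\eta_w\sum_ja_j/(1-a_j)=1/\tau$. Either sensor makes the plant observable, so Assumption 1 holds with $l-p=1$.

We test mode $2$. Its residuals must ignore the second sensor, whose readings are arbitrary in that mode. They are therefore scalar filters $f_i$ acting on the first sensor, whose readings we now denote by $y$. An attacker in mode $1$ can produce any such $y$.

We state three lemmas before the main result. All four proofs are in the Appendix.

**Lemma 5.** For every test of mode $2$ of $\mathcal P_\tau$:

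(a) $f_i(a_j)=0$ for all $i,j$, and $\liminf_k\delta_{i,k}\ge\|f_i\|_1$.

(b) If a real sequence $g\in\ell^1(\mathbb Z)$ satisfies $\sup_k|(f_i*g)_k|\le\|f_i\|_1$ for all $i$, then $\Gamma\ge|g_0|/(1+1/\tau)$.

The next lemma shows that no stable, stably invertible prefilter can reduce the product of the two gains below $(2n+1)^2$ in the limit.

**Lemma 6.** Let $b(\zeta)=\prod_j(a_j-\zeta)/(1-a_j\zeta)$. Let $f=bo$, where $o$ is a real rational function with no zeros or poles in $|\zeta|\le1$. Then
$$\|f\|_1\,\|1/f\|_1\ge\frac{(2n+1)^2}{(1+(2n+1)\epsilon_\tau)^2},$$
where $1/f$ is expanded on the unit circle, $\epsilon_\tau$ does not depend on $o$, and $\epsilon_\tau\to0$ as $\tau\to\infty$.

The last lemma shows that a filter of bounded degree responds to the $n$ time scales at different times. Put $g^{(j)}_k=a_j^{|k|}$ for $k\in\mathbb Z$, and $I_j=[\tau^{2j-1},\tau^{2j+1})$.

**Lemma 7.** Let $f$ be a scalar stable filter of degree at most $\Delta$, with $\|f\|_1=1$ and $f(a_j)=0$. Then, for all $k\in\mathbb Z$,
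$$|(f*g^{(j)})_k|\le\mathbf 1_{k\in I_j}\sum_{t\in I_j}|f_t|+\epsilon'_\tau,\qquad \epsilon'_\tau=\frac{2+6\Delta}{\tau}+e^{-\tau/2}.$$

**Theorem 3** (Lower bounds). Fix $n\ge1$, $\epsilon>0$ and $\Delta<\infty$. For all sufficiently large $\tau$, the following hold for mode $2$ of $\mathcal P_\tau$.

(i) Every test with one residual, of any degree, has $\Gamma\ge(1-\epsilon)(2n+1)^2$.

(ii) For every $J$, every test with $J$ residuals of degree at most $\Delta$ has $\Gamma\ge(1-\epsilon)\,n^2/\min\{J,n\}$.

Theorems 1–3 together answer Problem 1.

**Corollary 2** (Minimax slack). Take suprema over all systems with $n$ states and all modes that satisfy Assumption 1. Then
$$\sup_{\text{systems}}\ \inf_{\text{one residual}}\Gamma=(2n+1)^2 .$$
For every $J\ge1$ and every finite $\Delta\ge n+76\sqrt n$,
$$\frac{n^2}{\min\{J,n\}}\ \le\ \sup_{\text{systems}}\ \inf_{\substack{J\text{ residuals}\\ \text{of degree}\le\Delta}}\Gamma\ \le\ c\,\frac{n^2}{\min\{J,n\}} .$$

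In particular, solving the threshold maximization of [1] exactly does not improve the minimax slack. For the weighted residual (7), the threshold $2n+1+\delta_0\|\mathcal CF^k\|$ is already enough.

## V. Illustrative Example

Consider an integrator with two weak sensors: $A=1$, $C=[\varepsilon\ \ \varepsilon]^\top$, $G^q=0$ and $\eta_w=\eta_v=1$. One sensor is attacked. We again test the mode that trusts the first sensor, whose readings are $y$ and whose noise is $v$. All quantities are available in closed form.

With $g=\varepsilon L\in(0,2)$, the estimation error obeys
$$\tilde x_k=(1-g)(\tilde x_{k-1}+w_{k-1})-(g/\varepsilon)v_k .$$
The squared gain from $(w,v)$ to $\tilde x$ at zero frequency is $(1/g-1)^2+\varepsilon^{-2}$. For $g=1$, it is $\varepsilon^{-2}$ at every frequency. The unique $\mathcal H_\infty$-optimal gain is therefore $g=1$, for which $r_k=y_k-y_{k-1}$.

Every valid threshold is at least $1$, because $v_k$ enters $r_k$ directly. Hence the record $y_k=\max\{k,1\}$ passes forever. Its slope requires an average process noise of $1/\varepsilon$, so
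$$\Gamma_{\mathcal H_\infty}\ge1/\varepsilon .$$
This attack has unlimited energy, and the two modes have different matrices $T_2^q$. Those two conditions, proposed in [1, Theorem 4(ii)], thus do not by themselves force elimination.

For the design (7) with $\theta=1/5$, the Riccati equation gives $g^2=4\varepsilon^2(1-g)$ with $0<g<1$, and
$$N^w=\frac{g\zeta}{1-(1-g)\zeta},\qquad N^v=\frac{\sqrt{1-g}\,(1-\zeta)}{1-(1-g)\zeta}.$$
Thus $\sigma_w=1$ and $\sigma_v\le2$, so $\bar\delta\le\sqrt5$ and $\kappa=\sqrt5$. Theorem 1 gives $\Gamma\le5$ for every $\varepsilon$.

At $\varepsilon=10^{-3}$, the $\mathcal H_\infty$ test keeps a mode that needs a thousand times the permitted noise. The proposed test, with an observer of the same order, eliminates it.

## VI. Conclusion

We quantified what a linear time-invariant residual test certifies about a mode that it keeps. Under strong detectability and the observer rank condition, one residual certifies compatibility up to a noise factor arbitrarily close to $(2n+1)^2$, and this constant is optimal. A bank of $J$ residuals of bounded degree achieves the optimal order $n^2/\min\{J,n\}$. The lower bounds use slightly unstable plants with widely separated time scales. They do not cover time-varying or nonlinear tests, data-dependent thresholds, or banks whose degree may grow with the time constants of the plant.

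## Appendix: Proofs

*Proof of Lemma 5.* (a) Take $x_0=0$, and let the only nonzero noise be $w_0$, of size $\eta_w$ in coordinate $j$. This record is admissible, and
$$(f_i*y)_k=\eta_wa_j^{1-k}\sum_{t<k}f_{i,t}a_j^t .$$
Since the thresholds are bounded, $f_i(a_j)=0$. Next, take $x_0=0$ and $w=0$, and match the signs of the sensor noise to those of $f_i$. This gives $\delta_{i,k}\ge\sum_{t\le k}|f_{i,t}|$.

(b) Suppose that a bounded record has a $\gamma$-explanation on $[k_0,\infty)$. By observability, the state is bounded. Iterating $x_k^{(j)}=a_j(x_{k+1}^{(j)}-w_k^{(j)})$ gives $|x_k^{(j)}|\le\gamma\eta_wa_j/(1-a_j)$. Therefore
$$\nu(y)\ge\frac{\limsup_k|y_k|}{1+1/\tau}\qquad\text{for bounded }y. \tag{12}$$

Zero filters impose no constraint, so discard them. Fix $0<\lambda<1$. A sufficiently long truncation $g'$ of $\lambda g$ satisfies $g'_0=\lambda g_0$ and $\sup_k|(f_i*g')_k|<\|f_i\|_1$ for all $i$. Put $y_k=\sum_{m\ge1}g'_{k-mT}$, with $T$ a large integer. The residuals vanish before time $T/2$, and
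$$\sup_k|(f_i*y)_k|\le\sup_k|(f_i*g')_k|+\sum_{|k|\ge T/2}|(f_i*g')_k| .$$
The last sum tends to zero as $T\to\infty$. By (a), the record passes for large $T$. Apply (12) and let $\lambda\to1$. ∎

*Proof of Lemma 6.* Put $\varrho_j=e^{-\tau^{-2j-1}}$ for $0\le j\le n$, so that $\varrho_0<a_1<\varrho_1<\dots<a_n<\varrho_n$. The identity
$$\frac{e^{-u}-e^{-u'}}{1-e^{-u-u'}}=\frac{\sinh((u'-u)/2)}{\sinh((u'+u)/2)}$$
shows that $b(\varrho_j)\to(-1)^j$ as $\tau\to\infty$. Define $\epsilon_\tau=\max_j\sqrt{2-2(-1)^jb(\varrho_j)}$.

Let $\mu_j$ be the Poisson probability measure of the point $\varrho_j$. Since $|b|=1$ on the circle,
$$\int|b-(-1)^j|^2\,d\mu_j=2-2(-1)^jb(\varrho_j)\le\epsilon_\tau^2 .$$
On the circle, $1/f=\bar b/o$ and $|o|^{\pm1}\le\|f^{\pm1}\|_1$. Both $o$ and $1/o$ are analytic on the closed disc. Hence, for either sign,
$$\Big|\int f^{\pm1}d\mu_j-(-1)^jo(\varrho_j)^{\pm1}\Big|\le\epsilon_\tau\|f^{\pm1}\|_1 . \tag{13}$$

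Set $\varpi_j=2$ for $j<n$ and $\varpi_n=1$, so that $\sum_j\varpi_j=2n+1$. Whenever $0\le t_0\le\dots\le t_n\le1$,
$$\Big|\sum_j(-1)^j\varpi_jt_j\Big|=\Big|t_0+\sum_{j\ge1}(-1)^j(t_j-t_{j-1})\Big|\le1 .$$
Every absolutely convergent Laurent series $h$ satisfies $\int h\,d\mu_j=\sum_kh_k\varrho_j^{|k|}$. Taking $t_j=\varrho_j^{|k|}$ for each $k$ gives
$$\Big|\sum_j(-1)^j\varpi_j\int h\,d\mu_j\Big|\le\|h\|_1 . \tag{14}$$

The function $o$ is real and has no zero on $[0,1]$, so we may assume that it is positive there. Combining (13) with (14) for $h=f^{\pm1}$, we obtain
$$\big(1+(2n+1)\epsilon_\tau\big)\|f^{\pm1}\|_1\ge\sum_j\varpi_j\,o(\varrho_j)^{\pm1}.$$
Multiply the two inequalities and apply Cauchy–Schwarz. ∎

*Proof of Lemma 7.* Write $a=a_j$. For $k\le0$, we have $(f*g^{(j)})_k=a^{-k}f(a)=0$. For $k>0$, subtracting $a^kf(a)=0$ gives
$$(f*g^{(j)})_k=\sum_{t\ge0}f_tK(k,t),\qquad K(k,t)=a^{|k-t|}\big(1-a^{2\min\{k,t\}}\big)\in[0,1].$$
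The pairs with $k,t\in I_j$ give the first term of the bound. Every other pair falls in one of three cases.

- If $\min\{k,t\}<\tau^{2j-1}$, then $K\le2/\tau$. These terms contribute at most $2/\tau$.
- If $t\ge\tau^{2j+1}/2$, use $t|f_t|\le V(f)/(2\pi)\le\Delta$, from Lemma 3(a). Since $\sum_ta^{|k-t|}\le(1+a)/(1-a)\le3\tau^{2j}$, these terms contribute at most $6\Delta/\tau$.
- If $k\ge\tau^{2j+1}$ and $t<\tau^{2j+1}/2$, then $K\le e^{-\tau/2}$. These terms contribute at most $e^{-\tau/2}$. ∎

*Proof of Theorem 3.* (i) Let $\psi(\zeta)=\det(I-\zeta A)=\prod_j(1-\zeta/a_j)$. By Lemma 5(a), the residual filter is $f=\psi h$ with $h$ stable. By the Cayley–Hamilton theorem, $\psi*y$ is bounded whenever $\nu(y)<\infty$.

Suppose first that $h(\zeta_0)=0$ for some $0<|\zeta_0|\le1$. The power series
$$u(\zeta)=\frac1{(1-\zeta/\zeta_0)(1-|\zeta_0|\zeta/\zeta_0)}$$
has $|u_k|\ge k+1$, whereas $hu$ has bounded coefficients. Hence either the real part or the imaginary part $y$ of the coefficient sequence of $u/\psi$ has $\psi*y$ unbounded and $f*y$ bounded. By Lemma 5(a), this record passes after it is scaled down and delayed. Thus $\Gamma=\infty$.

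Otherwise $f=\zeta^mbo$, with $m\ge0$ and $o$ as in Lemma 6. The factor $\zeta^m$ changes neither $\|f\|_1$ nor $\|1/f\|_1$. Apply Lemma 5(b) to $g=\|f\|_1\,(1/f)*\sigma$, where $\sigma$ is real, finitely supported and bounded by $1$. Taking the supremum over $\sigma$ gives
$$\Gamma\ge\frac{\|f\|_1\|1/f\|_1}{1+1/\tau}.$$
Lemma 6 now proves (i), uniformly in $f$.

(ii) Discard zero filters. If none remain, then $\Gamma=\infty$. Otherwise, rescale the filters and thresholds so that $\|f_i\|_1=1$. Put $m_j=\max_i\sum_{t\in I_j}|f_{i,t}|$. The intervals $I_j$ are disjoint and each $m_j\le1$, so $\sum_jm_j\le\min\{J,n\}$.

With $\eta=\sqrt{\epsilon'_\tau}$, define
$$g=\frac1{1+n\eta}\sum_{j=1}^n\frac{g^{(j)}}{m_j+\eta}.$$
Each time $k$ lies in at most one $I_j$. Lemma 7 therefore gives $\sup_k|(f_i*g)_k|\le1$ for every $i$. By Lemma 5(b) and Cauchy–Schwarz,
$$\Gamma\ge\frac{g_0}{1+1/\tau}\ge\frac{n^2}{(1+1/\tau)(1+n\eta)(\min\{J,n\}+n\eta)} .$$
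Since $\eta\to0$ as $\tau\to\infty$, independently of $J$ and of the filters, (ii) follows. ∎
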